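# Common Learning with Gaussian Signals: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents learn a parameter, drawn from a finite set, from private signals. Consider one agent's log-likelihood ratio, the other agent's expectation of it, the first agent's expectation of that, and so on, all conditional on the true parameter. Suppose the parameter shifts the mean of Gaussian signals whose correlation across agents and dates is arbitrary. We show that it is commonly learned if and only if, in each such sequence, the standard deviations of the successive revisions have a sum that is negligible compared with the corresponding relative entropy. The same ratio determines the threshold, among confidence levels above one half, at which coordination breaks down. A subgaussian version of the condition is sufficient without normality and contains the theorem of Cripps, Ely, Mailath and Samuelson for finite i.i.d. signals. The condition fails in standard models. The drift of a Gaussian random walk observed with private white noise is never commonly learned. A mean observed with common fractional Gaussian noise and private white noise is commonly learned if and only if the Hurst index is below 3/4.

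## 1 Introduction

Two forecasters with long private records of the same economy can each become nearly certain of its trend. It does not follow that they can act on the trend together.

Suppose that at some date each must either wait or name the value of an unknown parameter, with the payoffs in Figure 1. Naming $\theta$ is worthwhile only for an agent who assigns probability at least $q=c/(1+c)$ to the event that $\theta$ is true and the other agent names it. The other agent applies the same test, so joint action requires a form of common $q$-belief. Cripps, Ely, Mailath and Samuelson (2006, 2008), hereafter CEMS, call the parameter *commonly learned* if this is eventually achieved, with high probability, for every $q<1$. They prove that individual learning implies common learning when signals are finite and i.i.d. over time, and they give examples in which it does not.

| | Other names the true value | Other does not |
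|---|---|---|
| Name the true value | $1$ | $-c$ |
| Name a false value | $-c$ | $-c$ |
| Wait | $0$ | $0$ |

Figure 1: Payoffs to one agent.

Models of dispersed information in macroeconomics and finance usually have signals that are neither finite nor independent over time. They are Gaussian and persistent. This paper determines when two agents commonly learn a parameter that shifts the mean of such signals, with no restriction on serial or cross correlation.

The answer depends on two quantities. Fix the true value $\theta$, an alternative $\theta'$, and an agent. Let $D$ be her expected log-likelihood ratio in favor of $\theta$ at date $t$. Now form, conditional on $\theta$, the other agent's expectation of that log-likelihood ratio, her expectation of his expectation, and so on. Let $\sigma_k$ be the standard deviation of the difference between terms $k$ and $k+1$, and put $S=\sum_k\sigma_k$. Write $\Lambda_t$ for the largest value of $S/D$ over agents and alternatives. Given individual learning, we prove that

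$$\theta\text{ is commonly learned}\iff\Lambda_t\to0 .$$

Moreover, suppose $\Lambda_t\to\Lambda\in[0,\infty]$ and $q>1/2$, and let $\Phi$ be the standard normal distribution function. The largest equilibrium probability of coordinating on $\theta$, when it is true, tends to one if $q<\Phi(1/\Lambda)$ and to zero if $q>\Phi(1/\Lambda)$.

The negative half is an infection argument. The agent's evidence gives her a margin $D$, and the $k$th order of belief uses up $\Phi^{-1}(q)\sigma_k$ of it. The positive half is harder. It requires infinitely many constraints to hold at once with conditional probability $q$, when there is only enough margin to secure each one separately with about that probability. We combine the constraints in a smoothed maximum, with a different smoothing scale at each order. To first order, this index moves like a single normal variable. The construction also gives a sufficient condition for non-Gaussian signals, from which the CEMS theorem follows in a few lines.

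The criterion can be evaluated in familiar Gaussian settings:

**Trends.** Let each agent observe a random walk with unknown drift, plus private white noise. This is a signal structure of the kind used by Woodford (2003), with the drift made uncertain. Each agent learns the drift exponentially fast. Yet for any $c>1$ and any positive amount of private noise, at all late dates the only equilibrium is for both agents to wait after every history.

**Cointegration.** Let each agent observe a scalar parameter plus noise, with the two noises forming a nondegenerate stationary vector ARMA process with positive long-run variances. Common learning holds if and only if the long-run correlation of the noises is not $\pm1$. We also give the criterion for vector signals.

**Long Memory.** Let the noise be the sum of a common and a private stationary component, with memory parameters $d_u$ and $d_e$. Common learning holds if and only if $4d_u-2d_e<1$.

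Earlier work on dependent signals supplies sufficient conditions and counterexamples. Cripps, Ely, Mailath and Samuelson (2013) do so for hidden Markov chains, and Steiner and Stewart (2011) for delayed communication. For finite i.i.d. signals, Frick, Iijima and Ishii (2023) find the speed of common learning and Cripps (2024) treats partial identification. Rospuskova, Tamuz and Zhang (2026) give separate necessary and sufficient conditions for an analogue on networks.

The idea of controlling higher-order beliefs through iterated expectations is taken from CEMS, and is related to Samet (1998). The infection argument goes back to Rubinstein (1989) and Carlsson and van Damme (1993). When each agent has a single normal signal, our formula reduces to a comparison of public and private precision familiar from global games (Hellwig (2002), Morris and Shin (2003)). The new step is to show that the infection bound is attained for arbitrary Gaussian histories, where no one statistic summarizes an agent's higher-order beliefs.

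Section 2 sets out the model. Section 3 proves the general sufficient condition and the exact Gaussian threshold. Section 4 contains the applications.

## 2 The Framework

### 2.1 Signals and Beliefs

A parameter $\theta$ is drawn from a finite set $\Theta$, $|\Theta|\ge2$, with prior probabilities $p^\theta>0$. At each date $t=1,2,\dots$, agent $n\in\{1,2\}$ observes a signal $x_{nt}$ in a standard Borel space. Her history is $h_{nt}=(x_{n1},\dots,x_{nt})$, and the other agent is denoted $n'$. We write $P$ for the joint law of the parameter and the signals, and $P^\theta$ and $E^\theta$ for probability and expectation given $\theta$.

The laws of $h_{nt}$ under different parameter values are assumed to be mutually absolutely continuous. We fix positive densities for them, and regular conditional distributions of $h_{n't}$ given $(\theta,h_{nt})$. Beliefs are then defined at every history.

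**Definition 1 (Gaussian Signals)** *Signals are Gaussian if, for each $t$ and $\theta$, the pair $(h_{1t},h_{2t})$ is a finite-dimensional normal vector under $P^\theta$, with mean $(m_{1t}(\theta),m_{2t}(\theta))$ and a covariance matrix $V_t$ that does not depend on $\theta$ and has nonsingular diagonal blocks $V_{1t},V_{2t}$.*

In this case beliefs are given by the usual density and regression formulas. The matrix $V_t$ may itself be singular, so some signals may be public.

### 2.2 Common $q$-Belief and Coordination

Let $B_t^q(A)$ be the event that both agents assign probability at least $q$ to $A$ at date $t$. Following Monderer and Samet (1989), $\theta$ is *common $q$-belief* on the event
$$C_t^q(\theta)=\bigcap_{k\ge1}[B_t^q]^k(\{\theta\}).$$

**Definition 2 (Common Learning)** *The value $\theta$ is commonly learned if $P^\theta(C_t^q(\theta))\to1$ for every $q<1$.*

The game in Figure 1 is governed by a close relative of $C_t^q(\theta)$. Call a pair $(F_1,F_2)$ of measurable sets of date-$t$ histories *$q$-evident for $\theta$* if
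$$P(\theta\mid h_{nt})\,P^\theta(h_{n't}\in F_{n'}\mid h_{nt})\ge q\qquad\text{for all }h_{nt}\in F_n,\ n=1,2. \tag{1}$$
There is a largest such pair. To obtain it, start from all histories, repeatedly delete those that violate (1), and take the decreasing limit. Let $K_t^q(\theta)$ be the event that the parameter is $\theta$ and the two histories lie in this largest pair.

Suppose the game is played once, at date $t$, with $q=c/(1+c)>1/2$, and that equilibrium requires a best reply at every history. In any equilibrium, the histories at which $\theta$ is named with positive probability form a $q$-evident pair. Conversely, the largest pairs for different values of $\theta$ are disjoint, and by maximality the inequality in (1) fails outside them. So it is an equilibrium to name each $\theta$ on its largest pair and to wait elsewhere. Thus $K_t^q(\theta)$ is exactly the event on which successful coordination on $\theta$ is possible.[^1]

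[^1]: We concentrate on $q>1/2$. Lower confidence levels are the subject of the critical path theorem of Kajii and Morris (1997).

**Lemma 1** *For $q>1/2$,*
$$K_t^q(\theta)\subset C_t^q(\theta)\cap\{\theta\}\subset K_t^{2q-1}(\theta).$$
*Hence $\theta$ is commonly learned if and only if $P^\theta(K_t^q(\theta))\to1$ for every $q<1$.*

**Proof:** The event $[B_t^q]^k(\{\theta\})$ says that $h_{nt}\in E_n^k$ for both $n$, where
$$E_n^1=\{h_{nt}:P(\theta\mid h_{nt})\ge q\},\qquad E_n^{k+1}=\{h_{nt}\in E_n^k:P(h_{n't}\in E_{n'}^k\mid h_{nt})\ge q\}.$$
By induction, every $q$-evident pair is contained in $(E_1^k,E_2^k)$. This gives the first inclusion. On $E_n=\bigcap_kE_n^k$, agent $n$ assigns probability at least $q$ to $\theta$ and at least $q$ to $E_{n'}$. So $(E_1,E_2)$ is $(2q-1)$-evident for $\theta$. ∎

### 2.3 Iterated Expectations

Fix $\theta$ and $t$, which we often suppress. A *comparison* is a pair $i=(n,\theta')$ with $\theta'\ne\theta$, and $\mathcal I$ is the set of comparisons. Let $\ell_i$ be the logarithm of the ratio of the density of $h_{nt}$ under $\theta'$ to its density under $\theta$. The associated relative entropy is $D_i=-E^\theta\ell_i$. Define
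$$Z_{i0}=\ell_i+D_i,\qquad Z_{i,k+1}=\begin{cases}E^\theta[Z_{ik}\mid h_{n't}],&k\text{ even},\\ E^\theta[Z_{ik}\mid h_{nt}],&k\text{ odd}.\end{cases}$$
We assume that these expectations are finite at every history. We say that $Z_{ik}$ is *held* by $n$ if $k$ is even and by $n'$ if $k$ is odd. It is a function of its holder's history.

A random variable $\xi$ is *$\sigma$-subgaussian* if $Ee^{y\xi}\le e^{y^2\sigma^2/2}$ for all real $y$. Let $\sigma_{ik}\in[0,\infty]$ be the least $\sigma$ such that, for every $l\ge k$, the *revision* $Z_{il}-Z_{i,l+1}$ is $\sigma$-subgaussian under $P^\theta$, conditional on each history of the holder of $Z_{i,l+1}$. By construction, $\sigma_{ik}$ is nonincreasing in $k$. Put
$$S_i=\sum_{k\ge0}\sigma_{ik},\qquad\Lambda_t(\theta)=\max_{i\in\mathcal I}\frac{S_i}{D_i}. \tag{2}$$

For Gaussian signals these objects are explicit. Standardize the histories as $U_n=V_{nt}^{-1/2}(h_{nt}-m_{nt}(\theta))$. For $i=(n,\theta')$ let
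$$\Delta=m_{nt}(\theta')-m_{nt}(\theta),\qquad a=V_{nt}^{-1/2}\Delta,\qquad R=E^\theta[U_{n'}U_n^\top].$$
The eigenvalues $\rho_j^2\in[0,1]$ of $R^\top R$ are the squared canonical correlations of the two histories. Let $a^j$ be the coordinates of $a$ in a corresponding orthonormal eigenbasis.

**Lemma 2** *If signals are Gaussian, then $D_i=|a|^2/2$, and under $P^\theta$ each $Z_{ik}$ is centered normal with variance at most $2D_i$. Given any history of the holder of $Z_{i,k+1}$, the revision $Z_{ik}-Z_{i,k+1}$ is centered normal with variance*
$$\sigma_{ik}^2=\sum_j(a^j)^2\rho_j^{2k}(1-\rho_j^2). \tag{3}$$

**Proof:** We have $\ell_i=a\cdot U_n-|a|^2/2$, so $Z_{i0}=a\cdot U_n$. Also $E^\theta[U_n\mid U_{n'}]=R^\top U_{n'}$ and $E^\theta[U_{n'}\mid U_n]=RU_n$. Thus $Z_{ik}$ is the inner product of its holder's standardized history with a vector $a_k$, where $a_0=a$, $a_1=Ra$, $a_2=R^\top Ra$, and so on. Its variance is $|a_k|^2=\sum_j(a^j)^2\rho_j^{2k}$.

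The revision is a regression residual. It is therefore independent of the conditioning history, with variance $|a_k|^2-|a_{k+1}|^2$. This is the right side of (3). Since it is nonincreasing in $k$, it equals $\sigma_{ik}^2$. ∎

With public signals every revision vanishes and $S_i=0$. With Gaussian signals that are independent across agents, $S_i=\sqrt{2D_i}$. At both extremes $S_i/D_i\to0$ as information accumulates. Large values of $S_i$ arise from canonical correlations that are close to one but not equal to it.

## 3 The Condition for Common Learning

### 3.1 Assumptions

**Assumption 1 (Regular Learning)** *For every comparison $i$, as $t\to\infty$, we have $D_i\to\infty$, and both $\sigma_{i0}$ and the $P^\theta$-standard deviation of $\ell_i$ are $o(D_i)$.*

For Gaussian signals, $\ell_i$ is $N(-D_i,2D_i)$ under $P^\theta$ and $\sigma_{i0}\le\sqrt{2D_i}$. The assumption then reduces to $D_i\to\infty$, which says exactly that each agent learns $\theta$.

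To treat the general and Gaussian cases together, define for $z>0$
$$Q(z)=\begin{cases}\Phi(z),&\text{if signals are Gaussian},\\1-e^{-z^2/2},&\text{otherwise}.\end{cases}$$

### 3.2 Preliminary Results: One Index Is Enough

We first show that, ex ante, all the iterated expectations are likely to be small together. The argument is that of Rota (1962). Norms are taken in $L^2(P^\theta)$.

**Lemma 3** $\ \big\|\sup_k|Z_{ik}|\big\|\le4\|Z_{i0}\|$.

**Proof:** Drop the index $i$. Draw $Y_0$ from the $P^\theta$-law of the history of the holder of $Z_0$. Given $Y_k$, draw $Y_{k+1}$ from the $P^\theta$-conditional law of the other agent's history. Each consecutive pair in this Markov chain is distributed as the pair of actual histories. The Markov property and induction give
$$E[Z_0(Y_0)\mid Y_k,Y_{k+1},\dots]=Z_k(Y_k),\qquad E[Z_k(Y_k)\mid Y_0]=Z_{2k}(Y_0).$$
By the first identity $Z_k(Y_k)$ is a reverse martingale, so Doob's inequality bounds the norm of $\sup_k|Z_k(Y_k)|$ by $2\|Z_0\|$. The second identity and Jensen's inequality give the same bound for $\sup_k|Z_{2k}|$. For the odd terms, start from $Z_1$ and use $\|Z_1\|\le\|Z_0\|$. ∎

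**Constructing the index**

Suppose every $S_i$ is finite. Fix $z,\eta>0$, a number $M\ge1$, and an integer $N\ge4$ so large that
$$N^{8/N}+\frac{2|\mathcal I|}{N}\le e^{\eta/(2M)}. \tag{4}$$
We replace the sequence $\sigma_{ik}$ by a positive majorant that cannot fall quickly:
$$s_{ik}=\frac{1}{(N+k)^2}\Big[N^2(1+\sigma_{i0})+2\sum_{l=0}^k(N+l)\sigma_{il}\Big].$$
Since $\sigma_{il}$ is nonincreasing in $l$, the bracket is at least $(N+k)^2\sigma_{ik}$. The bracket is also nondecreasing in $k$. Therefore
$$s_{ik}\ge\sigma_{ik},\qquad\frac{s_{i,k+1}}{s_{ik}}\ge\Big(\frac{N+k}{N+k+1}\Big)^2\ge1-\frac2{N+k}. \tag{5}$$
Bounding $N+l$ by $N+k$ gives the first inequality below. Exchanging the order of summation and using $\sum_{j\ge m}j^{-2}\le2/m$ gives the second:
$$s_{ik}\le\frac{N(1+\sigma_{i0})+2S_i}{N+k},\qquad\sum_ks_{ik}\le2N(1+\sigma_{i0})+4S_i. \tag{6}$$

Given initial values $b_{i0}$, define cutoffs and penalties by
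$$b_{i,k+1}=b_{ik}-z\sigma_{ik}-\eta s_{ik},\qquad\psi_{ik}=\exp\Big(\frac{Z_{ik}-b_{ik}}{Ms_{ik}}\Big). \tag{7}$$
Let $\mathcal A_n$ be the set of pairs $\alpha=(i,k)$ for which $Z_{ik}$ is held by agent $n$. Her *index* is
$$\Psi_n=\sum_{\alpha\in\mathcal A_n}\psi_\alpha\in(0,\infty].$$
It depends only on her history. If $\Psi_n\le1$, every iterated expectation she holds is below its cutoff.

**Inferring the other agent's index**

**Lemma 4** *At every history $h_{n't}$ with $\Psi_{n'}\le1$,*
$$P^\theta(\Psi_n\le1\mid h_{n't})\ge Q(z)-\frac{4e^{2z+2}}{\eta M}.$$

**Proof:** All probabilities in this proof are conditional on $\theta$ and $h_{n't}$. For $\alpha=(i,k)\in\mathcal A_n$, write $\alpha^+=(i,k+1)\in\mathcal A_{n'}$ and set
$$\xi_\alpha=\frac{Z_\alpha-Z_{\alpha^+}}{s_\alpha},\qquad\lambda_\alpha=\frac{\sigma_\alpha}{s_\alpha}\le1,\qquad Y_\alpha=\xi_\alpha-z\lambda_\alpha,\qquad w_\alpha=(\psi_{\alpha^+})^{s_{\alpha^+}/s_\alpha}.$$
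The numbers $w_\alpha$ are determined by $h_{n't}$, and $\xi_\alpha$ is $\lambda_\alpha$-subgaussian. By (7), $Z_\alpha-b_\alpha=Z_{\alpha^+}-b_{\alpha^+}+s_\alpha(Y_\alpha-\eta)$. Hence
$$\Psi_n=e^{-\eta/M}\sum_{\alpha\in\mathcal A_n}w_\alpha e^{Y_\alpha/M}. \tag{8}$$

We first bound $W=\sum_\alpha w_\alpha$. Fix $\alpha=(i,k)$, and write $\psi=\psi_{\alpha^+}\le1$ and $m=N+k$. By (5), $w_\alpha\le\psi^{1-2/m}$. If $\psi\ge m^{-4}$, this is at most $m^{8/m}\psi\le N^{8/N}\psi$. If $\psi<m^{-4}$, it is at most $\psi^{1/2}\le m^{-2}$. The map $\alpha\mapsto\alpha^+$ is injective, so summing and using (4) gives
$$W\le N^{8/N}\Psi_{n'}+\frac{2|\mathcal I|}N\le e^{\eta/(2M)}. \tag{9}$$

Now let $\pi_\alpha=w_\alpha/W$. From $e^y\le1+y+y^2e^{|y|}$, $y^2\le e^{|y|}$ and $M\ge1$,
$$\sum_\alpha\pi_\alpha e^{Y_\alpha/M}\le1+\frac1M\sum_\alpha\pi_\alpha Y_\alpha+\frac1{M^2}\sum_\alpha\pi_\alpha e^{2|Y_\alpha|}. \tag{10}$$
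Subgaussianity gives $Ee^{2|Y_\alpha|}\le2e^{2z+2}$. So both series on the right converge absolutely, almost surely. By Markov's inequality, the last term of (10) is at most $\eta/(2M)$, except with probability at most $4e^{2z+2}/(\eta M)$.

For the middle term, put $\xi=\sum_\alpha\pi_\alpha\xi_\alpha$ and $\lambda=\sum_\alpha\pi_\alpha\lambda_\alpha$, so that $\sum_\alpha\pi_\alpha Y_\alpha=\xi-z\lambda$. By Hölder's inequality, the sum of a $\sigma$-subgaussian and a $\sigma'$-subgaussian variable is $(\sigma+\sigma')$-subgaussian, whatever their dependence. With Fatou's lemma, this shows that $\xi$ is $\lambda$-subgaussian. Hence $\xi\le z\lambda$ with probability at least $1-e^{-z^2/2}$. If signals are Gaussian, the $\xi_\alpha$ are jointly normal. Then $\xi$ is centered normal with standard deviation at most $\lambda$, and the probability is at least $\Phi(z)$.

Thus, with at least the probability stated in the lemma, the right side of (10) is at most $1+\eta/(2M)\le e^{\eta/(2M)}$. On that event, (8) and (9) give $\Psi_n\le1$. ∎

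### 3.3 Common Learning

**Proposition 1** *Let Assumption 1 hold at $\theta$, and let $z>0$ satisfy $\limsup_tz\Lambda_t(\theta)<1$. Then $P^\theta(K_t^q(\theta))\to1$ for every $q<Q(z)$. In particular, if Assumption 1 holds and $\Lambda_t(\theta)\to0$, then $\theta$ is commonly learned.*

**Proof:** Choose $\delta>0$ such that $zS_i\le(1-4\delta)D_i$ for all $i$ and all large $t$, and put $\eta=\delta z/4$. Choose $M\ge1$ such that
$$q'\equiv Q(z)-\frac{4e^{2z+2}}{\eta M}>q.$$
Then choose $N\ge4$ satisfying (4) and
$$|\mathcal I|\sum_{m\ge N}e^{-\delta zm/(3M)}\le1. \tag{11}$$
None of these constants depends on $t$. Set $b_{i0}=(1-\delta)D_i$ and $F_n=\{\Psi_n\le1\}$.

We first check that $(F_1,F_2)$ is $q$-evident for large $t$. On $F_n$, each comparison $i=(n,\theta')$ has $Z_{i0}\le b_{i0}$, that is, $\ell_i\le-\delta D_i$. By Bayes' rule, $P(\theta\mid h_{nt})\to1$ uniformly on $F_n$. By Lemma 4, $P^\theta(F_{n'}\mid h_{nt})\ge q'$ on $F_n$. So (1) holds for large $t$.

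It remains to show that $P^\theta(F_n)\to1$. By (6), (7) and Assumption 1, uniformly in $k$,
$$b_{ik}\ge(1-\delta)D_i-zS_i-4\eta S_i-2\eta N(1+\sigma_{i0})\ge2\delta D_i-o(D_i).$$
By Lemma 3 and Assumption 1, with $P^\theta$-probability tending to one we have $Z_{ik}\le\delta D_i/2$ for all $i$ and $k$. On this event, for large $t$, $Z_{ik}-b_{ik}\le-\delta D_i$. For large $t$, (6) also gives $s_{ik}\le3D_i/(z(N+k))$ for all $i$ and $k$. Hence
$$\psi_{ik}\le e^{-\delta z(N+k)/(3M)},$$
and (11) yields $\Psi_n\le1$ for both agents.

If $\Lambda_t(\theta)\to0$, then $z$ can be taken arbitrarily large, and Lemma 1 gives common learning. ∎

The theorem of CEMS (2006, Proposition 3) is a special case.

**Corollary 1** *Suppose that signal sets are finite and signal profiles are i.i.d. given the parameter. Suppose also that each agent's one-period marginals have full support and differ across parameter values. Then $\Lambda_t(\theta)=O(t^{-1/2})$, and every $\theta$ is commonly learned.*

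**Proof:** Here $D_i$ is a positive multiple of $t$, and $\ell_i$ has standard deviation $O(\sqrt t)$. Each $Z_{ik}$ is a sum over dates of a function $g_k$ of its holder's signal. The $g_k$ are obtained by alternating two orthogonal projections in a finite-dimensional space, so they converge geometrically. Thus $|g_k-g_{k+1}|\le Br^k$ on the support of the signal profile, for some $B$ and some $r<1$.

Given the history of the holder of $Z_{i,k+1}$, the revision is a sum of $t$ independent centered terms with this bound. Hoeffding's lemma gives $\sigma_{ik}\le Br^k\sqrt t$. So $S_i=O(\sqrt t)$, and Proposition 1 applies. ∎

### 3.4 The Exact Threshold for Gaussian Signals

Our main result is that for Gaussian signals Proposition 1 is sharp, including its constant. Write $z_q=\Phi^{-1}(q)$.

**Proposition 2** *Suppose that signals are Gaussian and both agents learn $\theta$, that is, $D_i\to\infty$ for all $i$. Let $q\in(1/2,1)$.*

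*(a) If $\limsup_tz_q\Lambda_t(\theta)<1$, then $P^\theta(K_t^q(\theta))\to1$.*

*(b) If $\liminf_tz_q\Lambda_t(\theta)>1$, then $P^\theta(K_t^q(\theta))\to0$. The same holds along any subsequence of dates.*

*(c) The value $\theta$ is commonly learned if and only if $\Lambda_t(\theta)\to0$.*

*(d) The event $K_t^q(\theta)$ is empty at any date at which $V_t$ is nonsingular and $z_qS_i>D_i+\log(p^\theta/p^{\theta'})$ for some $i=(n,\theta')$.*

**Proof:** For (a), apply Proposition 1 with $z$ slightly larger than $z_q$.

Now let $(F_1,F_2)$ be $q$-evident for $\theta$. Fix $i=(n,\theta')$ and put
$$\bar b_k=D_i+\log\frac{p^\theta}{p^{\theta'}}-z_q\sum_{l<k}\sigma_{il}.$$
We claim that for every $k$,
$$Z_{ik}\le\bar b_k\quad\text{at every history in the set }F_1\text{ or }F_2\text{ of its holder}. \tag{12}$$
On $F_n$ the posterior of $\theta$ exceeds $1/2$, so $p^{\theta'}e^{\ell_i}\le p^\theta$. This is the case $k=0$. Suppose (12) holds for $k$, and take a history in the set of the holder of $Z_{i,k+1}$. By (1), the $P^\theta$-conditional probability that $Z_{ik}\le\bar b_k$ is at least $q$. By Lemma 2, $Z_{ik}$ is conditionally $N(Z_{i,k+1},\sigma_{ik}^2)$. Therefore $Z_{i,k+1}\le\bar b_k-z_q\sigma_{ik}=\bar b_{k+1}$, which also holds when $\sigma_{ik}=0$. This proves (12).

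Under the hypothesis of (b), there is $\varepsilon>0$ such that at each large date under consideration some $i$ has $z_qS_i\ge(1+\varepsilon)D_i$. Since $D_i\to\infty$, some $k$ then has $\bar b_k\le-\varepsilon D_i/2$. The variable $Z_{ik}$ is centered normal with variance at most $2D_i$, so (12) gives
$$P^\theta(K_t^q(\theta))\le e^{-\varepsilon^2D_i/16}\to0.$$

For (c), sufficiency is Proposition 1. If $\Lambda_t(\theta)\ge\varepsilon>0$ along a subsequence, choose $q$ with $z_q>1/\varepsilon$ and apply (b) and Lemma 1.

For (d), nonsingularity of $V_t$ means that every $\rho_j<1$. So $Z_{i,2k}\to0$ at every history of agent $n$, while $\bar b_{2k}$ has a negative limit. By (12), $F_n$ is empty, and by (1) so is $F_{n'}$. ∎

**Remark 1** The proof of (12) uses only alternating statements: one agent $q$-believes that $\theta$ holds and that the other $q$-believes that $\theta$ holds and that the first $q$-believes, and so on. Such iterated belief is in general weaker than common belief (Morris (1999)), a gap that CEMS also have to bridge. For Gaussian signals the two have the same threshold.

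**Remark 2** Part (c) concerns the usual event $C_t^q(\theta)$, while (a), (b) and (d) concern $K_t^q(\theta)$. In an important case these three parts hold for $C_t^q(\theta)$ as well. Suppose $|\Theta|=2$ and $h_{nt}=m_t(\theta)+u+e_n$, where $u,e_1,e_2$ are independent centered normal vectors and $e_1,e_2$ have the same law. Then $R$ is symmetric with eigenvalues in $[0,1]$, and $a_k=R^ka$. Replacing $\theta$ by $\theta'$ raises the conditional mean of $Z_{ik}$ by $a\cdot R^k(I-R)a\ge0$ and leaves its conditional variance unchanged. So the conditional probability that $Z_{ik}\le\bar b_k$ is no larger under $P$ than under $P^\theta$. The proof of (12) then applies to the sets $E_n$ in Lemma 1.

**Remark 3** Part (c) extends to any fixed number $L$ of agents whose histories are exchangeable given the parameter. By symmetry, the largest $q$-evident pair has the form $(F,F)$. An agent with a history in $F$ assigns probability at least $1-(L-1)(1-q)$ to the event that $\theta$ holds and all histories lie in $F$. So the group commonly learns $\theta$ if a pair does. The converse is immediate.

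## 4 Examples and Counterexamples

Signals are Gaussian and $V_t$ is nonsingular throughout this section. We write $A_t\gtrsim B_t$ if $A_t/B_t$ is bounded away from zero for large $t$, and $A_t\asymp B_t$ if the reverse holds as well.

### 4.1 Preliminary Results: Estimating the Revisions

Let $V_{n|n'}$ be the covariance matrix of $h_{nt}$ given $\theta$ and $h_{n't}$. For $i=(n,\theta')$ define
$$J_i=\Delta^\top V_{n|n'}^{-1}\Delta,\qquad\kappa=\frac1{1-\max_j\rho_j^2}=\max_{w\ne0}\frac{w^\top V_{nt}w}{w^\top V_{n|n'}w}.$$
The number $J_i/2$ is the relative entropy that agent $n$ would have if she were also shown the other agent's noise. Note that $V_{n|n'}^{-1}$ is agent $n$'s diagonal block of $V_t^{-1}$.

**Lemma 5** $\ \sqrt{J_i}\le S_i\le\min\big\{5\sqrt{J_i(1+\log\kappa)},\ 6\sqrt{D_i\kappa}\big\}$.

**Proof:** Drop the index $i$. Since $V_{n|n'}=V_{nt}^{1/2}(I-R^\top R)V_{nt}^{1/2}$, formula (3) gives
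$$J=\sum_j\frac{(a^j)^2}{1-\rho_j^2}=\sum_k(k+1)\sigma_k^2,\qquad J\le2D\kappa,\qquad\sum_k\sigma_k^2=2D.$$
As $\sigma_k$ is nonincreasing, $S^2\ge\sum_k\sum_{l\le k}\sigma_l\sigma_k\ge J$.

For the upper bounds, let $m=\lceil\kappa\rceil\le2\kappa$ and $\rho=\max_j\rho_j$. By the Cauchy–Schwarz inequality, $\sum_{k<m}\sigma_k$ is at most $\sqrt{J(2+\log\kappa)}$, and also at most $2\sqrt{D\kappa}$. Monotonicity gives $m^2\sigma_{m-1}^2\le2J$, and (3) gives $\sigma_{k+1}\le\rho\sigma_k$. Hence
$$\sum_{k\ge m}\sigma_k\le\frac{\sigma_{m-1}}{1-\rho}\le2\kappa\sigma_{m-1}\le2\sqrt{2J}\le4\sqrt{D\kappa}.$$
Adding the two parts proves both bounds. ∎

Up to the factor $1+\log\kappa$, the condition for common learning is therefore $J_i=o(D_i^2)$. In the stationary models below this factor is small.

**Lemma 6** *Let the joint noise be stationary, with spectral density matrix $f$ on $[-\pi,\pi]$. Suppose the least eigenvalue of $f(\omega)$ is at least a positive multiple of $\operatorname{dist}(\omega,\Xi)^r$, for some finite nonempty set $\Xi$ and some $r\ge0$. Then $\lambda_{\min}(V_t)\gtrsim t^{-r}$ and $\log\kappa=O(\log t)$.*

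**Proof:** For weights $w=(w_1,\dots,w_t)$ on the signal profiles, let $\hat w(\omega)=\sum_sw_se^{\mathrm is\omega}$. Then
$$w^\top V_tw=\int\hat w^*f\hat w\,d\omega,\qquad\int|\hat w|^2d\omega=2\pi|w|^2,\qquad|\hat w|^2\le t|w|^2.$$
The frequencies within $\pi/(2t|\Xi|)$ of $\Xi$ have measure at most $\pi/t$, so they carry at most half of $\int|\hat w|^2$. Integrating over the other frequencies gives the first claim. The second follows from $\kappa\le\lambda_{\max}(V_t)/\lambda_{\min}(V_t)$ and $\lambda_{\max}(V_t)\le\operatorname{tr}V_t=O(t)$. ∎

### 4.2 A Trend That Is Never Commonly Learned

Let $\Theta\subset\mathbb R$ and
$$x_{ns}=\theta s+u_s+e_{ns}.$$
Here $u$ is a random walk starting at $u_0=0$ with standard normal steps. The $e_{ns}$ are $N(0,\gamma^2)$, with $\gamma>0$, and are independent of each other and of $u$.

**Proposition 3** *In this model both agents learn the parameter, and $D_i\asymp t$. For every $\theta$ and every $q>1/2$, the event $K_t^q(\theta)$ is empty for all large $t$. If $\Theta=\{0,1\}$ and the prior is uniform, then $C_t^q(\theta)$ is empty whenever $q>1/2$ and $t>3\gamma^2/(2z_q^2)$.*

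**Proof:** Let $g=|\theta'-\theta|$. An agent's history is at least as informative as her last signal. It is no more informative than the path $(\theta s+u_s)_{s\le t}$. Hence
$$\frac{g^2t^2}{t+\gamma^2}\le2D_i\le g^2t.$$
Predicting $h_{nt}$ by $h_{n't}$ leaves an error with covariance $2\gamma^2I$. So $V_{n|n'}\le2\gamma^2I$, and
$$J_i\ge\frac{g^2}{2\gamma^2}\sum_{s\le t}s^2\ge\frac{g^2t^3}{6\gamma^2}.$$
Lemma 5 gives $S_i/D_i\ge\sqrt{2t/3}/(g\gamma)$. Now apply Proposition 2(d) and Remark 2. ∎

When $\gamma=0$ the signals are public and the drift is commonly learned. Any positive measurement error reverses this conclusion.

### 4.3 Cointegration

Let $x_{ns}=\mu_n(\theta)+\varepsilon_{ns}$ be vector signals, with each $\mu_n$ one-to-one. Let the joint noise be a stationary vector ARMA process,
$$\varepsilon_s=(\varepsilon_{1s},\varepsilon_{2s})=\sum_{l\ge0}G_l\nu_{s-l}.$$
The $\nu_s$ are i.i.d. standard normal vectors, and $G(\zeta)=\sum_lG_l\zeta^l$ is rational with no poles in the closed unit disk. The long-run covariance matrix is $\Omega=G(1)G(1)^\top$.

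**Assumption 2 (Nondegeneracy)** *The matrix $G(\zeta)$ has full row rank at some point of the unit circle, and the two diagonal blocks of $\Omega$ are nonsingular.*

Call $\beta=(\beta_1,\beta_2)$ *cointegrating* if $\Omega\beta=0$. These are the combinations of the agents' cumulated noises whose variance stays bounded.

**Proposition 4** *Under Assumption 2, both agents learn the parameter.*

*(a) If $\beta_n\cdot\mu_n(\theta)$ is constant in $\theta$ for both $n$ and every cointegrating $\beta$, then every $\theta$ is commonly learned.*

*(b) Otherwise, for every $\theta$ and every $q>1/2$, the event $K_t^q(\theta)$ is empty for all large $t$.*

*In particular, with scalar signals, common learning holds if and only if the long-run correlation $\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}}$ is not $\pm1$.*

**Proof:** The spectral density is bounded. Its determinant is real analytic and not identically zero, so it has finitely many zeros, each of finite order. Thus Lemma 6 applies. For a vector $v$, let $v^{(t)}$ denote $t$ stacked copies of $v$. We show that
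$$|V_t^{-1/2}v^{(t)}|^2=O(t)\ \text{ if }v\in\operatorname{range}\Omega,\qquad|V_t^{-1/2}v^{(t)}|^2\gtrsim t^3\ \text{ otherwise}. \tag{13}$$

In the first case, $v=G(1)g$ for some $g$. Let $\Gamma$ be the linear map from the innovation sequence to $(\varepsilon_1,\dots,\varepsilon_t)$. Then $V_t=\Gamma\Gamma^\top$, so $V_t^{-1/2}\Gamma$ has norm one. Let $y$ be the sequence equal to $g$ at dates $-t<s\le t$ and zero elsewhere. The $G_l$ decay geometrically, so $|\Gamma y-v^{(t)}|$ is exponentially small in $t$. By Lemma 6,
$$|V_t^{-1/2}v^{(t)}|\le|y|+o(1)=\sqrt{2t}\,|g|+o(1).$$

In the second case, some cointegrating $\beta$ has $\beta\cdot v=1$. Since $\beta^\top G(1)=0$, we can factor $1-\zeta$ out of $\beta^\top G(\zeta)$. Hence $\beta\cdot\varepsilon_s=\chi_s-\chi_{s-1}$ for a stationary process $\chi$ with bounded spectral density. With $w_s=s(t+1-s)$,
$$\sum_{s=1}^tw_s\,\beta\cdot\varepsilon_s=\sum_{s=0}^t(w_s-w_{s+1})\chi_s.$$
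This variable has variance $O(t^3)$, while $\sum_sw_s\,\beta\cdot v\asymp t^3$. The Cauchy–Schwarz inequality gives $|V_t^{-1/2}v^{(t)}|^2\gtrsim t^6/t^3$. This proves (13).

Boundedness of the spectral density gives $D_i\gtrsim t$. The first half of (13), applied to agent $n$'s own noise, gives $D_i=O(t)$, because her block of $\Omega$ is nonsingular.

Finally, $J_i=|V_t^{-1/2}v^{(t)}|^2$, where $v$ has $\mu_n(\theta')-\mu_n(\theta)$ in agent $n$'s coordinates and zero in the others. In case (a), every such $v$ is orthogonal to the kernel of $\Omega$, so $J_i=O(t)$. Lemmas 5 and 6 give $S_i=O(\sqrt{t\log t})=o(D_i)$, and Proposition 2(c) applies. In case (b), for every $\theta$ some comparison has $v\notin\operatorname{range}\Omega$. Then $S_i\ge\sqrt{J_i}\gtrsim t^{3/2}$, and Proposition 2(d) applies.

With scalar signals, $\Omega$ is singular exactly when the long-run correlation is $\pm1$. Both entries of any nonzero cointegrating vector are then nonzero, so case (b) holds. ∎

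### 4.4 Long Memory

Let $\Theta\subset\mathbb R$ and
$$x_{ns}=\theta+u_s+e_{ns}.$$
The processes $u,e_1,e_2$ are independent, centered, stationary and Gaussian, and $e_1,e_2$ have the same law. The spectral densities of $u$ and $e_n$ are bounded above and below on $[-\pi,\pi]$ by positive multiples of $|\omega|^{-2d_u}$ and $|\omega|^{-2d_e}$ respectively, where $d_u,d_e<1/2$.

**Proposition 5** *In this model both agents learn the parameter. Each $\theta$ is commonly learned if and only if $4d_u-2d_e<1$. If $4d_u-2d_e>1$, then for every $q>1/2$ the event $K_t^q(\theta)$ is empty for all large $t$.*

**Proof:** We use the following result of Adenstedt (1974). If $T_t$ is the covariance matrix of $t$ consecutive observations with spectral density $|1-e^{\mathrm i\omega}|^{-2d}$, $d<1/2$, then the variance $(\mathbf 1^\top T_t^{-1}\mathbf 1)^{-1}$ of the best linear unbiased estimator of the mean is of exact order $t^{2d-1}$. Covariance matrices are monotone in the spectral density. So the same order holds for any density bounded above and below by positive multiples of $|\omega|^{-2d}$.

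Put $d=\max\{d_u,d_e\}$. An agent's own noise has a density of this kind, so $D_i\asymp t^{1-2d}\to\infty$. Let $V_e$ be the covariance matrix of $(e_{n1},\dots,e_{nt})$. Conditioning additionally on $u$ shows that $V_{n|n'}\ge V_e$. Predicting $h_{nt}$ by $h_{n't}$ shows that $V_{n|n'}\le2V_e$. Hence $J_i\asymp t^{1-2d_e}$.

The least eigenvalue of the joint spectral density is the density of $e_n$, so Lemma 6 applies with $\Xi=\{0\}$. Lemma 5 now gives
$$t^{(4d-2d_e-1)/2}\lesssim\Lambda_t(\theta)\lesssim t^{(4d-2d_e-1)/2}\sqrt{\log t}.$$
If $d_u\le d_e$, the exponent is negative, and $4d_u-2d_e<1$ holds automatically. If $d_u>d_e$, the exponent is $(4d_u-2d_e-1)/2$. The claims follow from parts (c) and (d) of Proposition 2. ∎

Suppose in particular that the private noise is white and the common noise is fractional Gaussian noise with Hurst index $H$. Then $d_e=0$ and $d_u=H-1/2$. For $H<3/4$ the agents can eventually coordinate, with probability approaching one, at any penalty $c$. For $H>3/4$ and any $c>1$, they eventually cannot coordinate at all.

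At $H=3/4$ the size of the penalty matters. Splitting the spectral integral in Lemma 6 at $|\omega|=1/t$ gives $\lambda_{\max}(V_{nt})=O(t^{1/2})$. Since $V_{n|n'}\ge V_e$, it follows that $\kappa=O(t^{1/2})=O(D_i)$. The second upper bound in Lemma 5 then shows that $\Lambda_t(\theta)$ is bounded, and the proof above shows that it is bounded away from zero. By Proposition 2, there are penalties $1<\underline c\le\bar c<\infty$ such that the largest equilibrium probability of coordination tends to one for $1<c<\underline c$ and to zero for $c>\bar c$.
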